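# Exact convergence conditions for one-projection algorithms for split feasibility problems involving paramonotone equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dong, Li, Kitkuan, Cho and Kumam save one projection per iteration in a method for split feasibility problems with paramonotone equilibria by evaluating the bifunction outside the feasible set. We determine exactly when their algorithms converge on all consistent problems with a compact convex feasible set in a Euclidean space. Suppose that the averaging parameter $a\in(0,1)$ and the self-adaptive step parameter $\rho>0$ are constant, and that the subgradient steps $t_k$ decrease to zero and have infinite sum. Suppose also that the bifunction has a given concave modulus of continuity $\omega$ in its first argument. We prove that their first algorithm always converges to a solution if and only if $\rho\le4(1+a)$ and $\sum r_k^2<\infty$, where $r_k>0$ solves $r_k^2=t_k\omega(r_k)$. For problems with a linear error bound, the exact series condition is $\sum t_k\omega(t_k)<\infty$. The same results hold for their constrained algorithm, with a smaller bound on $\rho$. Necessity is shown by examples in dimensions two and three, which also show that the published convergence theorems need additional hypotheses. Finally, we show that a modified one-projection algorithm needs no information on the bifunction outside the feasible set.

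**MSC:** 47H05; 47J25; 65K10; 90C33

**Keywords:** Split feasibility problem; Equilibria; Self-adaptive step size; Modulus of continuity; Counterexample

## 1 Introduction and the problem statement

Let $C$ be a nonempty compact convex subset of $\mathbb R^n$, let $H$ be a real Hilbert space and let $A:\mathbb R^n\to H$ be linear. Given a closed convex set $Q\subseteq H$, the *split feasibility problem* of Censor and Elfving [5] asks for a point $x^*\in C$ with $Ax^*\in Q$. Given a bifunction $f$, the *equilibrium problem* (shortly, EP) [2] asks for a point $x^*\in C$ with $f(x^*,y)\ge0$ for all $y\in C$. We write $\operatorname{Sol}(EP)$ for the set of such points.

Yen, Muu and Huyen [18] combined the two models in the first problem below. The second is due to Dong et al. [7].

**Problem 1.1** Find $x^*\in\operatorname{Sol}(EP)$ such that $Ax^*$ minimizes $g$ on $H$, where $g$ is proper, lower semi-continuous and convex.

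**Problem 1.2** Find $x^*\in\operatorname{Sol}(EP)$ such that $Ax^*$ minimizes $g$ on $Q$, where $g$ is convex and has an $L$-Lipschitz gradient on $H$.

The method of [18] joins the subgradient step of Santos and Scheimberg [17] to the self-adaptive step of López et al. [12] and Moudafi and Thakur [14]. It projects onto $C$ after each of the two steps. Dong et al. extend $f$ to the whole space and project only once.

To state their methods, fix $\lambda>0$ and $\nu\in(0,2/L)$, and put
$$
\begin{aligned}
R&=I-\operatorname{prox}_{\lambda g},&\tau_k&=\rho_k/2&&\text{for Problem 1.1},\\
R&=I-P_Q(I-\nu\nabla g),&\tau_k&=\rho_k&&\text{for Problem 1.2}.
\end{aligned}
$$
Define
$$
u(x)=\frac{\|RAx\|^2}{\|A^*RAx\|^2}\,A^*RAx,
$$
with $u(x)=0$ when the denominator vanishes.

**Algorithm 1.1** ([7, Algorithms 3.1 and 4.1]) Choose $x^1\in C$. Given $x^k$, compute
$$
y^k=x^k-\tau_ku(x^k).
$$
Take $\eta_k\in\partial_2^{\epsilon_k}f(y^k,y^k)$, put $\alpha_k=\beta_k/\max\{\delta_k,\|\eta_k\|\}$, and compute
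$$
z^k=P_C(y^k-\alpha_k\eta_k),\qquad x^{k+1}=a_kx^k+(1-a_k)z^k .
$$

In [7], convergence is asserted for $a_k\to1/2$ and $\rho_k$ in a compact subinterval of $(0,4)$, under assumptions on $f$ that concern only points of $C$. However, $y^k$ need not belong to $C$. The estimates $\|z^k-y^k\|\le\beta_k$ and $f(y^k,x^*)\le0$ used in the proof are therefore unavailable. This raises two questions. How regular must $f$ be outside $C$ for the projection to be dispensable? How large may $\rho_k$ be?

We answer both questions under the assumptions of Sect. 2. Let $\omega$ be a modulus of continuity of $f$ in its first argument, and let the steps $t_k=\beta_k/\delta_k$ be nonincreasing. Define $r_k>0$ and $\rho^*(a)$ by
$$
r_k^2=t_k\,\omega(r_k),\qquad
\rho^*(a)=\begin{cases}4(1+a)&\text{for Problem 1.1},\\[2pt] \tfrac12(1+a)(4-\nu L)&\text{for Problem 1.2}.\end{cases}\tag{1}
$$
For constant $a_k=a$ and $\rho_k=\rho$, Algorithm 1.1 converges to a solution on every such problem if and only if
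$$
\rho\le\rho^*(a)\qquad\text{and}\qquad\sum_k r_k^2<\infty .
$$
Thus, for $a=1/2$, the exact range of $\rho$ is $(0,6]$ for Problem 1.1 and $(0,3-\frac34\nu L]$ for Problem 1.2. If $\omega(s)=s^\theta$, the series condition reads $\sum t_k^{2/(2-\theta)}<\infty$. For problems with a linear error bound it becomes $\sum t_k^{1+\theta}<\infty$. Square-summability of the steps is therefore insufficient for every $\theta<1$.

It is known that under-relaxation permits longer forward steps; see Latafat and Patrinos [11] and Giselsson [8]. The closest result is that of Cegielski [4] on compositions of relaxed cutters, which yields the sufficiency of the strict inequality $\rho<\rho^*(a)$ when $f=0$. To our knowledge, convergence at the endpoint, sharpness for the self-adaptive step and both series criteria are new. In our main example we first prescribe an orbit and then construct data that generate it. This general strategy is familiar from [3, 16].

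Section 2 collects the assumptions and some lemmas. Section 3 proves sufficiency and treats a modified algorithm. Section 4 contains the counterexamples. In Sect. 5, we state the resulting equivalences and work them out for common step sizes.

## 2 Preliminaries

The letters $K$ and $c$ denote positive constants that do not depend on the iteration index. They may change from line to line.

**Definition 2.1** A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$.

A modulus is subadditive, satisfies $s\le K\omega(s)$ on bounded intervals, and obeys
$$
\min\{1,b\}\,\omega(s)\le\omega(bs)\le\max\{1,b\}\,\omega(s)\qquad(b,s\ge0).\tag{2}
$$

Throughout the paper, the parameters satisfy
$$
0<\inf a_k\le\sup a_k<1,\qquad\inf\rho_k>0,\qquad\delta_k\ge\delta>0 .
$$
The steps $t_k=\beta_k/\delta_k$ are positive and nonincreasing, the tolerances $\epsilon_k\ge0$ are bounded, and
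$$
t_k\to0,\qquad\sum_kt_k=\infty,\qquad\sum_kt_k\epsilon_k<\infty .
$$

The function $s^2/\omega(s)$ increases strictly and continuously from $0$ to $\infty$. Hence $r_k$ is well defined by (1) and is nonincreasing. By (2), for all $s\ge0$,
$$
t_k\le Kr_k,\qquad t_k\omega(s)\le r_k^2+r_ks,\qquad t_k\omega(s)\le(t_k+s)\,\omega(t_k).\tag{3}
$$

Fix a modulus $\omega$. We make the following assumptions on $f:\mathbb R^n\times\mathbb R^n\to\mathbb R$.

(A1) For every $x$, $f(x,x)=0$ and $f(x,\cdot)$ is convex.

(A2) The sets
$$
\partial_2^\epsilon f(x,x)=\{\eta:\langle\eta,y-x\rangle\le f(x,y)+\epsilon\ \text{ for all }y\in\mathbb R^n\}
$$
are uniformly bounded when $x$ and $\epsilon$ range over bounded sets.

(A3) $f$ is pseudomonotone on $C$, that is, $f(x,y)\ge0$ implies $f(y,x)\le0$ for $x,y\in C$. Moreover, $f$ has the paramonotonicity property
$$
x^*\in\operatorname{Sol}(EP),\quad y\in C,\quad f(x^*,y)=f(y,x^*)=0\quad\Longrightarrow\quad y\in\operatorname{Sol}(EP).
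$$

(A4) For every bounded set $B\subset\mathbb R^n$ there is $K$ such that
$$
|f(x,y)-f(x',y)|\le K\omega(\|x-x'\|)\qquad(x,x'\in B,\ y\in C).
$$

Assumption (A3) is the form used in the proof of [7, Theorem 3.1]. In [7] the subgradient inequality is imposed only for $y\in C$, which makes the subdifferential unbounded at boundary points. We therefore impose it on the whole space. Our subgradients are also subgradients in the sense of [7].

In both problems, $R$ is continuous and its zeros are the required minimizers of $g$. So the solution set is
$$
S=\operatorname{Sol}(EP)\cap\Omega,\qquad\text{where}\quad\Omega=\{x\in C:RAx=0\}.
$$

**Definition 2.2** An instance of Problem 1.1 or 1.2 is *$\omega$-admissible* if (A1)–(A4) hold and $S\ne\emptyset$. It is *regular* if, in addition,
$$
\operatorname{dist}(x,\Omega)\le K\|RAx\|\qquad(x\in C).
$$

By Hoffman's theorem [10], this bound holds, for example, when $R=I-P_Q$ and both $C$ and $Q$ are polyhedra.

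**Lemma 2.1** (see [1, Chap. 5]) *If nonnegative sequences satisfy $b_{k+1}\le b_k-c_k+e_k$ and $\sum e_k<\infty$, then $\{b_k\}$ converges and $\sum c_k<\infty$.*

**Lemma 2.2** ([13]) *A bounded real function on a subset of a Euclidean space that satisfies $|\Phi(x)-\Phi(x')|\le K\omega(\|x-x'\|)$ extends to the whole space with the same inequality and the same supremum norm.*

From now on we write $v^k=x^k-y^k=\tau_ku(x^k)$.

**Lemma 2.3** *Let $x^*\in\Omega$ and $\rho_k\le\rho^*(a_k)$. Then*
$$
\langle v^k,x^k-x^*\rangle\ge\frac{\|v^k\|^2}{2(1+a_k)},\qquad c\|RAx^k\|\le\|v^k\|\le4\|x^k-x^*\|.\tag{4}
$$

*Proof* Put $\chi=1$ for Problem 1.1 and $\chi=1-\nu L/4$ for Problem 1.2. If $Rq^*=0$, then
$$
\langle Rq,q-q^*\rangle\ge\chi\|Rq\|^2\qquad(q\in H).
$$
For Problem 1.1 this follows from firm nonexpansiveness. For Problem 1.2 it follows from [6], and we recall the argument. Put $b=\nu(\nabla g(q)-\nabla g(q^*))$. Monotonicity of the normal cone of $Q$ gives $\langle Rq-b,\,q-Rq-q^*\rangle\ge0$. The Baillon–Haddad theorem gives $\langle b,q-q^*\rangle\ge\|b\|^2/(\nu L)$. Hence
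$$
\langle Rq,q-q^*\rangle\ge\|Rq\|^2-\langle b,Rq\rangle+\frac{\|b\|^2}{\nu L}\ge\chi\|Rq\|^2 .
$$

Taking $q=Ax$ and $q^*=Ax^*$, we see that $A^*RAx=0$ implies $RAx=0$. We also obtain
$$
\langle u(x),x-x^*\rangle\ge\chi\|u(x)\|^2,\qquad\|RAx\|\le\|A\|\,\|u(x)\|.
$$
The condition $\rho_k\le\rho^*(a_k)$ means that $\tau_k\le2\chi(1+a_k)$. This gives the first two inequalities in (4). The last follows from the first by the Cauchy–Schwarz inequality. □

## 3 Sufficient conditions and convergence analysis

We begin with an identity for one step. It retains the terms that are needed when $\rho_k=\rho^*(a_k)$.

**Lemma 3.1** *Let $x,x^*\in C$, $a\in(0,1)$ and $p=1+a$. Let $v,e$ be vectors such that*
$$
U:=\langle v,x-x^*\rangle-\frac{\|v\|^2}{2p}\ge0 .
$$
*Put $D=\|x-x^*\|$ and*
$$
z=P_C(x-v-e),\quad d=x-z,\quad x^+=x-(1-a)d,\quad\zeta=d-v-e,\quad w=v-pd .
$$
*Then $V:=\langle\zeta,z-x^*\rangle\ge0$, and $G:=U+V+\|w\|^2/(2p)$ satisfies*
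$$
D^2-\|x^+-x^*\|^2=2(1-a)\bigl(G+\langle e,z-x^*\rangle\bigr).\tag{5}
$$
*If $e=0$, then*
$$
c\|v\|^4\le D^2\bigl(D^2-\|x^+-x^*\|^2\bigr),\tag{6}
$$
*where $c$ is uniform for $a$ in compact subsets of $(0,1)$.*

*Proof* The vector $\zeta$ is normal to $C$ at $z$, so $V\ge0$. The left side of (5) equals $2(1-a)$ times
$$
\langle d,x-x^*\rangle-\frac{1-a}2\|d\|^2 .
$$
Since $d=v+\zeta+e$ and $x-x^*=(z-x^*)+d$, this expression equals
$$
\langle v,x-x^*\rangle+V+\langle e,z-x^*\rangle+\frac p2\|d\|^2-\langle v,d\rangle .
$$
Completing the square gives (5).

Now let $e=0$. Then $pd=v-w$ and $p\zeta=-av-w$. Substituting these into $V=\langle\zeta,x-x^*-d\rangle$ gives
$$
\frac{a}{2p}\|v\|^2=aU+pV+\frac{\|w\|^2}{p}+\langle w,x-x^*\rangle-\frac{1-a}{p}\langle v,w\rangle .
$$
As $\|v\|\le2pD$, the right side is at most $2G+3D\|w\|$. Moreover, $\|w\|\le2\sqrt G$, and (5) gives $2(1-a)G\le D^2$. Thus $\|v\|^2\le KD\sqrt G$. Squaring and using (5), we obtain (6). □

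We apply the lemma with $x=x^k$, $a=a_k$, $v=v^k$ and $e=\alpha_k\eta_k$, and attach the index $k$ to the resulting quantities.

**Lemma 3.2** *Let the problem be $\omega$-admissible and let $\rho_k\le\rho^*(a_k)$ for all $k$. Then $\{\eta_k\}$ is bounded and, with constants independent of $x^*\in S$,*
$$
\begin{aligned}
\|x^{k+1}-x^*\|^2\le{}&\|x^k-x^*\|^2-c\bigl(G_k+t_k|f(x^k,x^*)|\bigr)\\
&+Kt_k\bigl(\omega(\|v^k\|)+t_k+\epsilon_k\bigr).
\end{aligned}\tag{7}
$$

*Proof* By (4), the sequences $\{v^k\}$ and $\{y^k\}$ are bounded. So $\{\eta_k\}$ is bounded by (A2), and $ct_k\le\alpha_k\le t_k$. By (A4),
$$
\langle\eta_k,x^*-y^k\rangle\le f(y^k,x^*)+\epsilon_k\le f(x^k,x^*)+K\omega(\|v^k\|)+\epsilon_k .
$$
Since $x^k\in C$, we have $\|d^k\|\le\|v^k\|+Kt_k$. Therefore
$$
\langle\eta_k,y^k-z^k\rangle\le K(\|v^k\|+t_k)\le K\bigl(\omega(\|v^k\|)+t_k\bigr).
$$
Add the two estimates, multiply by $\alpha_k$ and substitute into (5). Since $f(x^k,x^*)\le0$ by (A3), we obtain (7). □

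**Theorem 3.1** *Let the problem be $\omega$-admissible and let $\rho_k\le\rho^*(a_k)$ for all $k$. Then every sequence generated by Algorithm 1.1 has the following properties:*

(i) *$\operatorname{dist}(x^k,S)\to0$;*

(ii) *if $\sum r_k^2<\infty$, then $\{x^k\}$ converges to a point of $S$;*

(iii) *if the problem is regular and $\sum t_k\omega(t_k)<\infty$, then $\{x^k\}$ converges to a point of $S$.*

*Proof* Each of the series conditions in (ii) and (iii) implies $\sum t_k^2<\infty$.

*Claim* 1. If $\bar x\in\Omega$, $x^*\in S$ and $f(\bar x,x^*)\ge0$, then $\bar x\in S$.

Indeed, $f(x^*,\bar x)\ge0$ as well. By pseudomonotonicity both values are zero, and the paramonotonicity property applies.

*Claim* 2. If $\sum t_k^2<\infty$ and $\sum t_k\omega(\|v^k\|)<\infty$, then $\{x^k\}$ converges to a point of $S$.

By (7) and Lemma 2.1, for every $x^*\in S$ the sequence $\{\|x^k-x^*\|\}$ converges and
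$$
\sum_kt_k\bigl(|f(x^k,x^*)|+\omega(\|v^k\|)\bigr)<\infty .
$$
Fix $x^*\in S$. Since $\sum t_k=\infty$, there is a subsequence along which $f(x^k,x^*)\to0$, $v^k\to0$ and $x^k\to\bar x\in C$. By (4), $\bar x\in\Omega$. By upper semi-continuity, $f(\bar x,x^*)\ge0$. Hence $\bar x\in S$ by Claim 1. So $\{\|x^k-\bar x\|\}$ converges, and its limit is zero.

*Claim* 3. Assertion (ii) holds.

Fix $x^*\in S$. Choose $x^\circ$ in the relative interior of $C$ and $\varrho>0$ such that $C$ contains the ball of radius $\varrho$ about $x^\circ$ in the affine hull of $C$.

If $d^k\ne0$, then $x'=x^\circ-\varrho d^k/\|d^k\|$ belongs to $C$. Hence $\langle\zeta^k,x'-z^k\rangle\le0$, that is, $\langle\zeta^k,x'-x^*\rangle\le V_k$. Since $\zeta^k=-a_kd^k-w^k-\alpha_k\eta_k$, we get
$$
a_k\varrho\|d^k\|\le a_k\langle d^k,x^\circ-x^*\rangle+V_k+K(\|w^k\|+t_k).
$$
This inequality also holds if $d^k=0$.

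By (5), $\{G_k\}$ is bounded, so $V_k+\|w^k\|\le K\sqrt{G_k}$. Multiply the last displayed inequality by $(1-a_k)/a_k$ and use $\|v^k\|\le2\|d^k\|+\|w^k\|$. With $b_k=\langle x^k,x^\circ-x^*\rangle$, this gives
$$
c\|v^k\|\le b_k-b_{k+1}+K\bigl(\sqrt{G_k}+t_k\bigr).\tag{8}
$$

Put $X_N=\sum_{k\le N}r_k\|v^k\|$. Since $\{b_k\}$ is bounded and $\{r_k\}$ is nonincreasing, summation by parts shows that the sums $\sum_{k\le N}r_k(b_k-b_{k+1})$ are bounded. Thus (8), (3) and the Cauchy–Schwarz inequality give
$$
X_N\le K+K\Bigl(\sum_{k\le N}G_k\Bigr)^{1/2}.
$$
On the other hand, (7) and (3) give $\sum_{k\le N}G_k\le K(1+X_N)$. Hence $\{X_N\}$ is bounded. By (3), $\sum t_k\omega(\|v^k\|)<\infty$, and Claim 2 applies.

For the last two claims, let $\hat x^k=a_kx^k+(1-a_k)P_C(y^k)$. This is the point $x^+$ of Lemma 3.1 for $e=0$, and
$$
\|x^{k+1}-\hat x^k\|\le Kt_k .\tag{9}
$$

*Claim* 4. Assertion (iii) holds.

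Put $E_k=\operatorname{dist}(x^k,\Omega)$. Regularity and (4) give $cE_k\le\|v^k\|\le4E_k$. Apply (6) with $x^*$ a nearest point of $\Omega$ to $x^k$, and then use (9). We find a constant $q\in(0,1)$ such that $E_{k+1}\le qE_k+Kt_k$. Hence
$$
\omega(t_{k+1})E_{k+1}\le q\,\omega(t_k)E_k+Kt_k\omega(t_k),
$$
so that $\sum\omega(t_k)E_k<\infty$. The last inequality in (3) now gives $\sum t_k\omega(\|v^k\|)<\infty$, and Claim 2 applies.

*Claim* 5. Assertion (i) holds.

By (A1) and (A4), $f$ is continuous on $C\times C$. In particular, $S$ is compact. Let $x_k^*$ be a nearest point of $S$ to $x^k$, put $D_k=\|x^k-x_k^*\|$, and fix $\varepsilon>0$. There is $\kappa>0$ such that
$$
D_k\ge\varepsilon,\quad\|v^k\|\le\kappa\quad\Longrightarrow\quad|f(x^k,x_k^*)|\ge\kappa .
$$
Otherwise compactness and Claim 1 would produce a point of $S$ at distance at least $\varepsilon$ from $S$.

Choose $\kappa'\in(0,\kappa]$ with $K\omega(\kappa')\le c\kappa/2$, where $c$ and $K$ are the constants of (7). Use (7) when $\|v^k\|\le\kappa'$, and use (6) and (9) when $\|v^k\|>\kappa'$. Since $t_k\to0$, there is $c'>0$ such that, for all large $k$ with $D_k\ge\varepsilon$,
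$$
D_{k+1}^2\le D_k^2-c't_k+Kt_k\epsilon_k .
$$
Hence $D_k<\varepsilon$ infinitely often. Also, $D_{k+1}\le D_k+Kt_k$ for every $k$, by (5) and (9). If $k$ is large and $m<k$ is the last index with $D_m<\varepsilon$, it follows that
$$
D_k^2\le(\varepsilon+Kt_m)^2+K\sum_{j>m}t_j\epsilon_j .
$$
Thus $\limsup D_k\le\varepsilon$, which proves (i). □

*Remark 3.1* Lemmas 2.3 and 3.1 hold for any closed convex set $C$ in a Hilbert space. If $f=0$, $\eta_k=0$ and $\Omega\ne\emptyset$, they show that $\{x^k\}$ is Fejér monotone with respect to $\Omega$ and that $\sum\|v^k\|^4<\infty$. Since $I-R$ is nonexpansive, the demiclosedness principle places every weak cluster point in $\Omega$. So in this case $\{x^k\}$ converges weakly to a solution on the whole closed range $\rho_k\le\rho^*(a_k)$.

The dependence on $\omega$ can be removed without restoring the second projection.

**Algorithm 3.1** Proceed as in Algorithm 1.1, but take the subgradient at $x^k$. That is, choose $\eta_k$ such that $\langle\eta_k,y-x^k\rangle\le f(x^k,y)+\epsilon_k$ for all $y\in C$.

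**Theorem 3.2** *Let $f:C\times C\to\mathbb R$ satisfy* (A3) *and be upper semi-continuous in its first argument. Suppose that $S\ne\emptyset$, $\rho_k\le\rho^*(a_k)$, $\sum t_k^2<\infty$, and that the chosen vectors $\eta_k$ are bounded. Then the sequence generated by Algorithm 3.1 converges to a point of $S$.*

*Proof* For $x^*\in S$ we have
$$
\langle\eta_k,x^*-z^k\rangle\le f(x^k,x^*)+\epsilon_k+K(\|v^k\|+t_k).
$$
So (7) holds with $\omega(s)=s$, for which $r_k=t_k$. Claims 1–3 above apply without change. □

## 4 Counterexamples

In this section $a_k=a$ and $\rho_k=\rho$ are constant, and we write $\tau_k=\tau$. The remaining parameters and the modulus are arbitrary, subject to Sect. 2. All examples use exact subgradients, and each theorem holds for both Problem 1.1 and Problem 1.2.

### 4.1 The case when $\rho>\rho^*(a)$

**Theorem 4.1** *If $\rho>\rho^*(a)$, there is a regular problem in $\mathbb R^2$ with $f=0$ and $S=\{0\}$ on which Algorithm 1.1 has an orbit of period two outside $S$.*

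*Proof* *Claim* 1. Let $T>2(1+a)$. There are a triangle $C\ni0$ and a positive diagonal matrix $B$ such that the iteration with $\eta_k=0$ and
$$
v^k=T\,\frac{\|Bx^k\|^2}{\|B^2x^k\|^2}\,B^2x^k\tag{10}
$$
has an orbit of period two that avoids $0$.

Put $q=(1+a)/(1-a)>1$ and choose $b>0$ with
$$
T=\frac{q}{q+1}\bigl(4+(q-1)^2b^2\bigr).
$$
This is possible because $4q/(q+1)=2(1+a)$. Let
$$
C=\operatorname{conv}\{(0,0),(1,qb),(1,-qb)\},\qquad B^2=\operatorname{diag}\bigl((q-1)b^2,\,2\bigr),\qquad x^1=(1,b).
$$
Then (10) gives $v^1=qB^2x^1=(q(q-1)b^2,\,2qb)$. For the vertex $z=(1,-qb)$ we have
$$
y^1-z=-(q-1)b\,(qb,1).
$$
This vector is orthogonal to $z$ and has a negative inner product with $(1,qb)-z$. Hence $z^1=z$ and $x^2=(1,-b)$. By symmetry, $x^3=x^1$.

*Claim* 2. The step (10) occurs in Algorithm 1.1 for some $T>2(1+a)$ that does not depend on $B$.

For Problem 1.1, take $A=B$ and let $g$ be the indicator function of $\{0\}$. Then $T=\rho/2$.

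For Problem 1.2, let $e=(1,0)$. Let $M_1$ and $M_2$ be the lines through the origin of $\mathbb R^2$ at angles $\varphi$ and $2\varphi$ to $e$, where $\varphi>0$ is small. In $H=\mathbb R^2\times\mathbb R^2$ take
$$
Q=M_2\times M_2,\qquad g=\frac L2\operatorname{dist}^2(\cdot,M_1\times M_1),\qquad Ax=\bigl((Bx)_1e,\ (Bx)_2e\bigr).
$$
On each factor, $R$ acts as the linear map $R_0=I-P_{M_2}\bigl((1-\nu L)I+\nu LP_{M_1}\bigr)$. We have
$$
e-R_0e=(\cos2\varphi+\nu L\sin^2\varphi)\,(\cos2\varphi,\sin2\varphi),
$$
and therefore
$$
\begin{aligned}
m&:=\langle R_0e,e\rangle=\sin^22\varphi-\nu L\sin^2\varphi\cos2\varphi,\\
m'&:=\|R_0e\|^2=\sin^22\varphi+(\nu L)^2\sin^4\varphi .
\end{aligned}
$$
Since $A^*RAx=mB^2x$ and $\|RAx\|^2=m'\|Bx\|^2$, the step is (10) with $T=\rho m'/m$. As $\varphi\to0$, this number tends to $4\rho/(4-\nu L)>2(1+a)$.

In both cases $\|RAx\|\ge c\|x\|$. So $S=\{0\}$ and the problem is regular. □

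### 4.2 The case when $\sum t_k\omega(t_k)$ diverges

In the remaining examples $R=I-P_Q$. This is obtained by taking for $g$ the indicator function of $Q$ in Problem 1.1, and $g=0$ in Problem 1.2. The set $C\subset\mathbb R^3$ is a product of intervals whose first factor is $[-1,1]$. The bifunction has the form
$$
f(x,y)=\psi(y)-\psi(x)+\Phi(x)(y_1-x_1).\tag{11}
$$
Here $\psi$ is convex, Lipschitz and independent of the first coordinate. The function $\Phi$ is bounded, vanishes on $C$, and has modulus of continuity $K\omega$.

Assumptions (A1), (A2) and (A4) follow at once. On $C\times C$ we have $f(x,y)=\psi(y)-\psi(x)$. So (A3) holds, and $\operatorname{Sol}(EP)$ is the set of minimizers of $\psi$ on $C$.

Fix $c_0>0$ such that
$$
c_0\,\omega(2)\le\min\{\delta/2,\ 1/(2t_1)\}.
$$
We shall have $|\Phi|\le c_0\omega(2)$ and $\operatorname{Lip}\psi\le\delta/2$. Then $\|\eta_k\|\le\delta$, so $\alpha_k=t_k$, and the first coordinate obeys
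$$
x_1^{k+1}=ax_1^k+(1-a)P_{[-1,1]}\bigl(x_1^k-t_k\Phi(y^k)\bigr),\qquad t_k|\Phi(y^k)|\le\tfrac12 .\tag{12}
$$

**Lemma 4.1** *Suppose that* (12) *holds. Let $J_1,J_2,\dots$ be disjoint finite intervals of indices such that*
$$
(-1)^j\Phi(y^k)\ge0\quad(k\in J_j),\qquad(1-a)\sum_{k\in J_j}t_k|\Phi(y^k)|\ge2 .
$$
*Then $x_1^k>1/2$ infinitely often and $x_1^k<-1/2$ infinitely often.*

*Proof* Let $j$ be odd and suppose that $x_1^k\le1/2$ for all $k\in J_j$. Then the projection in (12) is inactive on $J_j$, so the first coordinate increases by at least $2$ over these steps. But it starts at a value at least $-1$ and ends at a value at most $\frac12+\frac{1-a}2<1$. This is a contradiction. The case of even $j$ is symmetric. □

**Theorem 4.2** *If $\rho\le\rho^*(a)$ and $\sum t_k\omega(t_k)=\infty$, there is a regular $\omega$-admissible problem in $\mathbb R^3$, with $C$ a rectangle and $Q$ a point, on which Algorithm 1.1 generates a divergent sequence.*

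*Proof* Note that $\tau<4$. Take
$$
C=[-1,1]\times[0,1]\times\{0\},\qquad Ax=x_2-2x_3,\qquad Q=\{0\},
$$
and
$$
\psi(x)=\kappa\max\Bigl\{0,\ \frac5{2\tau}x_3-x_2\Bigr\}.
$$
Here $\kappa>0$ is so small that $\operatorname{Lip}\psi\le\delta/2$ and $\kappa t_1\le\tau/5$. Since $\psi=0$ on $C$, we have $S=\Omega=[-1,1]\times\{0\}\times\{0\}$. The problem is regular.

Start from $x^1=(0,1,0)$ and write $s_k=x_2^k$. If $0<s_k\le1$, then
$$
y^k=\bigl(x_1^k,\ (1-\tau/5)s_k,\ h_k\bigr),\qquad h_k=2\tau s_k/5\le2,
$$
and $\nabla\psi(y^k)=\kappa(0,-1,5/(2\tau))$. The second coordinate of $y^k-t_k\eta_k$ lies in $(0,1]$. By induction,
$$
s_{k+1}=\Bigl(1-\frac{(1-a)\tau}5\Bigr)s_k+(1-a)\kappa t_k ,
$$
independently of $\Phi$. Since $s_2\le s_1$ and $t_k$ decreases to zero, $\{s_k\}$ is nonincreasing and tends to zero. Moreover, $s_k\ge(1-a)\kappa t_k$. Hence $\sum t_k\omega(h_k)=\infty$ by (2).

We can therefore choose successive finite intervals $J_1,J_2,\dots$ such that
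$$
(1-a)c_0\sum_{k\in J_j}t_k\omega(h_k)\ge2,\qquad h_i\le h_k/2\quad(k\in J_j,\ i\in J_{j+1}).
$$
Put $\phi(0)=0$ and $\phi(h_k)=(-1)^jc_0\omega(h_k)$ for $k\in J_j$. If $i$ lies in a later interval than $k$, then
$$
\omega(h_k)+\omega(h_i)\le3\omega(h_k-h_i).
$$
Together with subadditivity, this shows that $\phi$ has modulus $3c_0\omega$. Extend $\phi$ by Lemma 2.2 and let $\Phi(x)=\phi(x_3)$. Lemma 4.1 shows that $\{x^k\}$ diverges. □

### 4.3 The case when $\sum r_k^2$ diverges

We now need points $y^k$ that lie much farther from $C$. The next lemma shows that the self-adaptive rule can reproduce a prescribed sequence of Polyak steps [15], provided that they are compatible within finite blocks.

**Lemma 4.2** *Let $x^k\in\mathbb R^n$, and let $\ell_k$ be nonconstant affine functions with $\ell_k(x^k)>0$. Suppose that the indices are partitioned into consecutive finite blocks such that*

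(i) *$\ell_k(x^i)<\ell_i(x^i)$ if $i\ne k$ lie in the same block;*

(ii) *$\ell_k(x^i)\le0$ if $i$ lies in a later block than $k$.*

*Let $Ax=(x,0)\in\mathbb R^{n+1}$. Then there is a nonempty closed convex set $Q\subset\mathbb R^{n+1}$ such that, for $R=I-P_Q$,*
$$
u(x^k)=\frac{\ell_k(x^k)}{\|\nabla\ell_k\|^2}\,\nabla\ell_k\qquad(k\ge1).
$$
*Moreover, $Ax\in Q$ whenever $\ell_k(x)\le0$ for all $k$.*

*Proof* We shall choose numbers $c_k>0$, constant on each block, with $c_k\|\nabla\ell_k\|\le1/2$. Define
$$
m^k=\Bigl(c_k\nabla\ell_k,\ \sqrt{1-c_k^2\|\nabla\ell_k\|^2}\Bigr),\qquad q^k=Ax^k-c_k\ell_k(x^k)\,m^k,
$$
and
$$
Q=\{q:\langle m^k,q-q^k\rangle\le0\text{ for all }k\}.
$$
The $m^k$ are unit vectors with $\langle m^k,m^i\rangle\ge1/2$. We have $\langle m^k,Ax-q^k\rangle=c_k\ell_k(x)$, which proves the last assertion. It also gives
$$
\langle m^k,q^i-q^k\rangle=c_k\ell_k(x^i)-c_i\ell_i(x^i)\langle m^k,m^i\rangle .\tag{13}
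$$

We choose the constants block by block so that (13) is nonpositive for all $i$ and $k$. There are three cases with $i\ne k$.

- If $i$ lies in a later block than $k$, then (13) is negative by (ii), for any choice of the constants.
- If $i$ and $k$ lie in the same block, then (13) is negative by (i) once the constant of that block is small, because $\langle m^k,m^i\rangle\to1$ as the constant tends to zero.
- If $i$ lies in an earlier block, it suffices that $c_k\ell_k(x^i)\le c_i\ell_i(x^i)/2$.

Each block imposes finitely many smallness conditions on its constant, so the choice is possible.

Thus $q^k\in Q$, and $m^k$ is normal to $Q$ at $q^k$. Hence $P_Q(Ax^k)=q^k$ and
$$
\|RAx^k\|=c_k\ell_k(x^k),\qquad A^*RAx^k=c_k^2\,\ell_k(x^k)\nabla\ell_k .
$$
The constant $c_k$ cancels in $u(x^k)$, which gives the stated formula. □

**Theorem 4.3** *If $\sum r_k^2=\infty$, then for every $\rho>0$ there is an $\omega$-admissible problem with*
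$$
C=[-1,1]\times[0,1]\times[-1,0],\qquad H=\mathbb R^4,
$$
*on which Algorithm 1.1 generates a divergent sequence.*

*Proof* We construct an orbit $x^k=(x_1^k,s_k,0)$ starting from $(0,1,0)$.

*Step* 1. *The directions.* Put $Z_k=1+\sum_{i\le k}r_i^2$ and $\vartheta_k=br_k/Z_k$, where $0<b\le1$. By the Abel–Dini theorem [9], $\sum r_k^2/Z_k=\infty$ and $\sum r_k^2/Z_k^2<\infty$. By (1) and (2), $t_k\omega(\vartheta_k)\ge br_k^2/Z_k$. So, for small $b$,
$$
\vartheta_k\le1,\qquad\tau\vartheta_k\le\frac12,\qquad\tau\sum_k\vartheta_k^2\le\frac18,\qquad\sum_kt_k\omega(\vartheta_k)=\infty .\tag{14}
$$

*Step* 2. *The blocks.* Let $k_1=1$, $s_1=1$ and $\kappa_0=\delta/2$. Suppose that $k_j$ and $\sigma_j:=s_{k_j}\in(0,1]$ have been defined. By (14) and (2), there is $N_j>k_j$ with
$$
(1-a)c_0\sum_{k=k_j}^{N_j-1}t_k\,\omega(\tau\sigma_j\vartheta_k/8)\ge2 .\tag{15}
$$
Then choose $\kappa_j\in(0,\kappa_{j-1}]$ with $\kappa_j\sum_{k=1}^{N_j}t_k\le\sigma_j/8$. In particular, $\kappa_jt_k\le\sigma_j/8$ for every $k$.

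For $k=k_j,k_j+1,\dots$, and as long as $s_k>\frac{\sigma_j}4(1+\frac1k)$, define
$$
l_k=\frac{\sigma_j}4\Bigl(1+\frac1k\Bigr),\qquad h_k=\frac{\tau\vartheta_k(s_k-l_k)}{1+\vartheta_k^2},\qquad\bar s_k=s_k-\vartheta_kh_k,
$$
and
$$
s_{k+1}=as_k+(1-a)(\bar s_k-\kappa_jt_k).\tag{16}
$$
Each step decreases $s_k$ by at least $(1-a)\kappa_jt_k$. Since $\sum t_k=\infty$, the condition fails at some first index, which we call $k_{j+1}$. Put $I_j=\{k_j,\dots,k_{j+1}-1\}$.

For $k\in I_j$, (14) gives $\vartheta_kh_k\le h_k\le(s_k-l_k)/2$. Together with the stopping rule, this yields
$$
\sigma_{j+1}<l_k<l_k+h_k\le\bar s_k<s_k\le\sigma_j,\qquad\bar s_k-\kappa_jt_k>0 .\tag{17}
$$
Hence $0<\sigma_{j+1}\le\sigma_j/2$, and the construction continues.

We also have $\vartheta_kh_k\le\tau\sigma_j\vartheta_k^2$. So the total decrease of $s_k$ between $k_j$ and $N_j$ is at most $\sigma_j/4$, whereas $l_k\le\sigma_j/2$. Therefore $N_j<k_{j+1}$ and
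$$
h_k\ge\tau\sigma_j\vartheta_k/8\qquad(k_j\le k<N_j).\tag{18}
$$

*Step* 3. *The bifunction.* Let $\psi$ be the continuous function of $x_2$ that vanishes for $x_2\le0$, has slope $\kappa_j$ on $(\sigma_{j+1},\sigma_j)$, and has slope $\kappa_1$ on $(1,\infty)$. It is convex because $\{\kappa_j\}$ is nonincreasing, and $\operatorname{Lip}\psi\le\delta/2$.

Define $\phi(s,h)=0$ for $h\le0$, and
$$
\phi(\bar s_k,h_k)=(-1)^jc_0\,\omega(h_k)\qquad(k\in I_j).
$$
We claim that $\phi$ has modulus $3c_0\omega$. For two points from the same block, or when one point has $h\le0$, this follows from the monotonicity and subadditivity of $\omega$.

Now let $i$ lie in a later block than $k$, and let $\Delta$ be the distance between $(\bar s_k,h_k)$ and $(\bar s_i,h_i)$. By (17), $\Delta\ge\bar s_k-\bar s_i\ge h_k$. Hence $h_i\le h_k+\Delta\le2\Delta$, and
$$
\omega(h_k)+\omega(h_i)\le3\omega(\Delta).
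$$
This proves the claim.

Extend $\phi$ by Lemma 2.2, put $\Phi(x)=\phi(x_2,x_3)$, and define $f$ by (11). Define $x_1^k$ by $x_1^1=0$ and the recursion (12), with $\phi(\bar s_k,h_k)$ in place of $\Phi(y^k)$.

*Step* 4. *The set $Q$.* We apply Lemma 4.2 to
$$
\ell_k(x)=\pi_k\bigl(x_2-l_k-x_3/\vartheta_k\bigr),
$$
with weights $\pi_k>0$ chosen as follows. Put $\pi_{k_j}=1$. If $k,k+1\in I_j$, choose $b_k\in(\max\{s_{k+1},l_k\},\,s_k)$ and set
$$
\pi_{k+1}=\pi_k\,\frac{b_k-l_k}{b_k-l_{k+1}} .
$$
Since $l_{k+1}<l_k$, we have $0<\pi_{k+1}<\pi_k$. On the plane $x_3=0$, the difference $\ell_k-\ell_{k+1}$ equals $(\pi_k-\pi_{k+1})(x_2-b_k)$. Consequently, for $i\in I_j$,
$$
\ell_k(x^i)<\ell_{k+1}(x^i)\quad\text{if }k<i,\qquad\ell_k(x^i)>\ell_{k+1}(x^i)\quad\text{if }k\ge i .
$$
This proves condition (i) of the lemma. Condition (ii) follows from $\sigma_{j+1}<l_k$.

Let $A$ and $Q$ be given by Lemma 4.2. Every $\ell_k$ is negative on $[-1,1]\times\{0\}\times\{0\}$, and these points minimize $\psi$ on $C$. So they belong to $S$, and the problem is $\omega$-admissible.

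*Step* 5. *The orbit.* By Lemma 4.2, $\tau u(x^k)=(0,\vartheta_kh_k,-h_k)$. Thus
$$
y^k=(x_1^k,\bar s_k,h_k).
$$
For $k\in I_j$, (17) shows that $f(y^k,\cdot)$ is differentiable at $y^k$, with gradient $\eta_k=(\Phi(y^k),\kappa_j,0)$. The last two coordinates of $z^k$ are therefore $\bar s_k-\kappa_jt_k$ and $0$. By (12) and (16), Algorithm 1.1 generates exactly the sequence $\{x^k\}$.

Finally, (15) and (18) allow us to apply Lemma 4.1 with $J_j=\{k_j,\dots,N_j-1\}$. Hence $\{x^k\}$ diverges. □

## 5 The exact conditions and some examples

We say that Algorithm 1.1 has a property *on a class of problems* if the property holds for every problem in the class, every starting point in $C$ and every choice of the subgradients. Theorems 3.1 and 4.1–4.3 together give our main result.

**Theorem 5.1** *Let $\omega$ be a modulus. Let the parameters satisfy the conditions of Sect. 2, with $a_k=a$ and $\rho_k=\rho$ constant. For each of Problems 1.1 and 1.2, with $C$ a compact convex subset of a Euclidean space, the following hold:*

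(i) *Algorithm 1.1 satisfies $\operatorname{dist}(x^k,S)\to0$ on the $\omega$-admissible problems if and only if $\rho\le\rho^*(a)$;*

(ii) *it converges to a solution on the $\omega$-admissible problems if and only if $\rho\le\rho^*(a)$ and $\sum r_k^2<\infty$;*

(iii) *it converges to a solution on the regular $\omega$-admissible problems if and only if $\rho\le\rho^*(a)$ and $\sum t_k\omega(t_k)<\infty$.*

In the following examples we assume that $\rho\le\rho^*(a)$.

*Example 5.1* Let $\omega(s)=s^\theta$ and $t_k=k^{-\gamma}$, where $\theta,\gamma\in(0,1]$. Then $r_k=t_k^{1/(2-\theta)}$. The exact condition is
$$
\gamma>1-\frac\theta2\quad\text{for all admissible problems},\qquad\gamma>\frac1{1+\theta}\quad\text{for regular problems}.
$$
For $\theta=1/2$ the two thresholds are $3/4$ and $2/3$, whereas square-summability requires only $\gamma>1/2$.

*Example 5.2* The experiments in [7] use $t_k=4/(3(k+1))$. For these steps, both series conditions are equivalent to the Dini condition
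$$
\int_0^1\frac{\omega(s)}s\,ds<\infty .
$$
For $\sum t_k\omega(t_k)$ this follows by comparison with the integral. For $\sum r_k^2$, note that $ct_k\le r_k\le Kk^{-1/2}$. Hence
$$
c\,t_k\omega(t_k)\le r_k^2\le Kt_k\,\omega(k^{-1/2}),
$$
and the series on the right converges under the Dini condition.

*Example 5.3* All square-summable steps allowed in Sect. 2 give convergence on the $\omega$-admissible problems if and only if $\omega(s)\le Ks$. Indeed, this inequality gives $r_k\le Kt_k$.

If it fails, choose a decreasing sequence $s_j>0$ with $s_j^2\le2^{-j}$ and $\omega(s_j)\ge2^js_j$. Let $\{t_k\}$ take the value $s_j$ exactly $\lceil2^{-j}s_j^{-2}\rceil$ times. Then $\sum t_k^2<\infty$, while $\sum t_k\omega(t_k)=\infty$ and hence $\sum t_k=\infty$.

*Remark 5.1* Algorithm 4.2 of [7] is Algorithm 1.1 for Problem 1.2, with $g$ replaced by $\lambda$ times its Moreau envelope and with $L=1$. For $L=1$, the functions $g$ used for Problem 1.2 in Sect. 4 are of this form. So Theorem 5.1 also holds for that algorithm and the regularized problem, with $\rho^*(a)=(1+a)(4-\nu)/2$.

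*Remark 5.2* The parameter list of [7, Algorithm 3.1] reads $\sum\beta_k^2=+\infty$, while the proof uses $\sum\beta_k^2<+\infty$. With constant $\delta_k$, $a=1/2$ and $\rho=1$, Theorem 4.2 and Example 5.1 give divergent sequences under either reading. Hence Theorems 3.1, 4.1 and 4.2 of [7], with the subgradient bound understood as in (A2), need an additional hypothesis even in $\mathbb R^3$. By our Theorem 4.1, the last two also need a smaller range of $\rho$.

## 6 Conclusions

For compact convex feasible sets in Euclidean spaces, constant $a$ and $\rho$, and nonincreasing steps, we have found necessary and sufficient conditions for the convergence of the one-projection algorithms of [7]. The bound $\rho\le\rho^*(a)$, endpoint included, decides whether the iterates always approach the solution set. A series formed from the steps and the modulus of the extended bifunction decides whether they always converge or can oscillate along that set. If the subgradient is taken at the feasible point $x^k$, square-summable steps suffice and the bifunction need not be extended.
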